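# OPTIMAL MIXING FOR THE HARD-CORE MODEL ON TREES AT SMALL FUGACITY, WITHOUT ENTROPY

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We give an elementary proof that, for $0<\lambda\le 1/25$, Glauber dynamics for the hard-core model on any $n$-vertex tree is within $\varepsilon$ of equilibrium after $\lceil 4n\log(6n^3/\varepsilon)\rceil$ steps. The hard-core measure on a tree can be sampled from the root downward, with one independent coin per vertex. We show that the dynamics is stochastically dominated by this sampler with a random set of coins frozen. The frozen set evolves as an explicit Markov chain, and its expected weight decays geometrically for a suitable choice of vertex weights. The proof uses no entropy, functional inequality, block dynamics or censoring.

Notes. For $\lambda\le 2^{-10}$, with a constant depending on $\lambda$, the theorem is due to [1]. The proof below is self-contained, and references are given only for credit and comparison.

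## 1. STATEMENT AND THE FROZEN-SET PRINCIPLE

Let $T=(V,E)$ be a tree with $n$ vertices. Write $N(v)$ for the set of neighbors of $v$, and put $N[v]=N(v)\cup\{v\}$. Let $\Omega\subseteq\{0,1\}^V$ consist of the indicator vectors of independent sets. The hard-core measure on $\Omega$ is $\mu(\sigma)\propto\lambda^{|\sigma|}$.

Put $p=\lambda/(1+\lambda)$. The heat-bath update at $v$ draws a bit $\zeta\sim\mathrm{Bern}(p)$ and sets

$$\sigma_v\leftarrow\zeta\prod_{u\in N(v)}(1-\sigma_u). \tag{1.1}$$

Call its kernel $P_v$. The continuous-time generator and the discrete-time transition matrix are

$$L=\sum_{v\in V}(P_v-I),\qquad M=I+\frac1nL.$$

Both chains are irreducible with stationary law $\mu$. Mixing times refer to total variation from the worst initial state, and $\log$ is the natural logarithm.

**Theorem 1.1.** *Let $0<\lambda\le 1/25$. For every $n\ge1$, every $n$-vertex tree and every $0<\varepsilon<1$,*

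$$t_{\rm mix}^{\rm disc}(\varepsilon)\le\Big\lceil 4n\log\frac{6n^3}{\varepsilon}\Big\rceil,\qquad t_{\rm mix}^{\rm cont}(\varepsilon)\le 4\log\frac{6n^3}{\varepsilon}.$$

Since $10n^3\le(n+1)^5$, the first bound is at most $20n(\log(n+1)+\log(1/\varepsilon))$, and the second is at most $20(\log(n+1)+\log(1/\varepsilon))$. We therefore recover [1, Theorem 1.1] in full, on a larger range of fugacities and with $C_\lambda=20$.

Before [1], Efthymiou, Hayes, Štefankovič and Vigoda [2] proved an $O(n)$ relaxation time on all trees for $\lambda\le1.3$, and Chen, Yang, Yin and Zhang [3] extended this to $\lambda<e^2$. Their $O(n\log n)$ mixing bounds require bounded degree. Entropy methods face an obstacle here: on stars, neither entropy tensorization nor the modified logarithmic Sobolev inequality holds with a degree-independent constant [2, Remark 1.4]. The proof in [1] gets around it through a fixed-time entropy contraction.

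We use stochastic order instead. We construct measures $\mu_S$, indexed by certain sets $S\subseteq V$, such that $\mu_V$ is the point mass at the top state and $\mu_\emptyset=\mu$. Two facts then give the theorem. One step of the dynamics from $\mu_S$ is dominated by a mixture of measures $\mu_{S'}$, where $S'$ is a random local modification of $S$ (Proposition 3.1). This modification shrinks the weight of $S$ by a factor $1-1/(4n)$ on average (Proposition 4.2).

## 2. ONE UPDATE OF THE TOP-DOWN SAMPLER

The bipartite order and the top-down description of a Gibbs measure on a tree are both standard; see [4] for the latter in the study of Glauber dynamics.

Call one class of the bipartition *even* and the other *odd*. Either choice is allowed. For $x,y\in[0,1]^V$, write $x\preceq y$ if $x_v\le y_v$ at every even vertex and $x_v\ge y_v$ at every odd vertex. The word *increasing* refers to this order. The largest state $\top\in\Omega$ occupies exactly the even vertices, and the smallest state $\bot$ occupies exactly the odd ones. For fixed $v$ and $\zeta$, the map (1.1) preserves the order, because the neighbors of $v$ lie in the other class. Hence $Mg$ is increasing whenever $g$ is.

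Root $T$ anywhere, and let $C(v)$ be the set of children of $v$. Given $x\in[0,1]^V$, toss independent coins $\eta_v\sim\mathrm{Bern}(x_v)$ and define

$$\sigma_v=\begin{cases}\eta_v&\text{if $v$ is the root},\\ \eta_v(1-\sigma_u)&\text{if $v$ has parent $u$}.\end{cases}$$

Then $\sigma\in\Omega$. Denote its law by $\nu_x$. The mean $\nu_x(g)$ is affine in each coordinate of $x$. By induction on depth, the map $\eta\mapsto\sigma$ preserves the order. Coupling the coins monotonically therefore gives

$$\nu_x(g)\le\nu_y(g)\qquad\text{if $x\preceq y$ and $g$ is increasing.} \tag{2.1}$$

Let $x^{v,s}$ be the vector obtained from $x$ by putting $s$ at $v$ and $0$ at every child of $v$.

**Lemma 2.1** (One update). *For every $x\in[0,1]^V$, $v\in V$ and $g:\Omega\to\mathbb R$,*

$$\nu_x(P_vg-g)=b_v(x)\big[\nu_{x^{v,1}}(g)-\nu_{x^{v,0}}(g)\big],$$

*where*

$$b_v(x)=p(1-x_v)\prod_{u\in C(v)}(1-x_u)-(1-p)x_v.$$

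*Proof.* Condition on the coins outside $\{v\}\cup C(v)$. They determine the state of the parent of $v$, if there is one. For $s\in\{0,1\}$, let $\sigma^s$ be the output when $\eta_v=s$ and all coins in $C(v)$ are $0$. It suffices to show that the conditional mean of $P_vg-g$ is $b_v(x)[g(\sigma^1)-g(\sigma^0)]$.

If $v$ has an occupied parent, then the update does nothing and $\sigma^0=\sigma^1$, so both quantities vanish.

Otherwise $\sigma^0$ and $\sigma^1$ differ exactly at $v$, since the children of $v$ are vacant in both. With probability $x_v$ the output is $\sigma^1$, which the update turns into $\sigma^0$ with probability $1-p$. With probability $(1-x_v)\prod_{u\in C(v)}(1-x_u)$ the output is $\sigma^0$, which the update turns into $\sigma^1$ with probability $p$. In every other outcome a child of $v$ is occupied, and the update does nothing. $\square$

Working upward from the leaves, define

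$$k_v=\prod_{u\in C(v)}(1-q_u),\qquad q_v=\frac{\lambda k_v}{1+\lambda k_v}\in(0,1).$$

These numbers satisfy

$$p(1-q_v)k_v=(1-p)q_v, \tag{2.2}$$

that is, $b_v(q)=0$ for every $v$. By Lemma 2.1 the law $\nu_q$ is stationary, so $\nu_q=\mu$.

Finally, order the children of each vertex arbitrarily. To the edge between $v$ and its child $u$, assign the number

$$\pi_{uv}=\pi_{vu}=q_u\prod_{u'\in C(v),\ u'<u}(1-q_{u'}).$$

For coins with parameters $q$, this is the probability that $u$ is the first child of $v$ whose coin is $1$. In particular,

$$k_v+\sum_{u\in C(v)}\pi_{uv}=1. \tag{2.3}$$

## 3. DOMINATION BY A FROZEN-SET PROCESS

The comparison in this section is a one-sided form of the intertwining relation in the strong stationary duality of Diaconis and Fill [5]. The device of locating the first occupied neighbor and giving up its whole neighborhood appears in the randomness recycler of Fill and Huber [6]. They use it for perfect sampling on graphs of maximum degree $\Delta$, at fugacity $O(1/\Delta)$. This section is valid for all $\lambda>0$.

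Call $S\subseteq V$ *closed* if $N(v)\subseteq S$ for every even $v\in S$. For closed $S$, freeze the coins in $S$ at their top values:

$$x(S)_v=\begin{cases}1&v\in S\text{ even},\\0&v\in S\text{ odd},\\ q_v&v\notin S,\end{cases}\qquad\qquad\mu_S=\nu_{x(S)}.$$

Then $\mu_\emptyset=\mu$ and $\mu_V=\delta_\top$, and $S\subseteq S'$ implies $x(S)\preceq x(S')$. Under $\mu_S$, every even vertex of $S$ is occupied, because its own coin is $1$ and its parent, if any, has coin $0$.

Define

$$S^\circ=S\setminus\bigcup_{v\in S\text{ even}}N(v),\qquad \partial S=\{(u,v):u\in S,\ v\notin S,\ uv\in E\}.$$

Thus $S^\circ$ consists of the even vertices of $S$ and the odd vertices of $S$ with no neighbor in $S$. If $v\in S^\circ$, then $S\setminus\{v\}$ is closed. If $(u,v)\in\partial S$, then $u$ is odd, $v$ is even, and $S\cup N[v]$ is closed. The following formula therefore defines a Markov generator on closed sets:

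$$\mathcal AF(S)=(1-p)\sum_{v\in S^\circ}\big[F(S\setminus\{v\})-F(S)\big]+p\sum_{(u,v)\in\partial S}\pi_{uv}\big[F(S\cup N[v])-F(S)\big]. \tag{3.1}$$

**Proposition 3.1** (Domination). *Let $g:\Omega\to\mathbb R$ be increasing, and put $G(S)=\mu_S(g)$. Then, for every closed $S$,*

$$\mu_S(Lg)\le\mathcal AG(S).$$

*Proof.* For $v\in S^\circ$, put $D_v=G(S)-G(S\setminus\{v\})$. For even $v$, put $U_v=G(S\cup N[v])-G(S)$. These quantities are nonnegative by (2.1).

Fix a vertex $v$, and write $x=x(S)$ and $h(s)=\nu_{x^{v,s}}(g)$. The function $h$ is affine. By Lemma 2.1, the contribution of $v$ to $\mu_S(Lg)$ is

$$\Delta_v:=\mu_S(P_vg-g)=b_v(x)\,[h(1)-h(0)].$$

*Case 1: $v$ is odd and $v\notin S^\circ$.* If $v\in S$, then $v$ has an even neighbor in $S$. That neighbor is occupied, so the update does nothing. If $v\notin S$, then no child of $v$ is in $S$, because $S$ is closed, and so $b_v(x)=b_v(q)=0$. Either way, $\Delta_v=0$.

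*Case 2: $v$ is even and $v\in S$.* Here $b_v(x)=-(1-p)$. The children of $v$ already have parameter $0$, so $D_v=h(1)-h(q_v)=(1-q_v)[h(1)-h(0)]$. Hence

$$\Delta_v=-\frac{1-p}{1-q_v}D_v\le-(1-p)D_v.$$

*Case 3: $v$ is even and $v\notin S$.* By (2.2),

$$b_v(x)=p(1-q_v)r,\qquad\text{where}\quad r=\prod_{u\in C(v)\setminus S}(1-q_u)-k_v.$$

For coins with parameters $q$, the number $r$ is the probability that some child of $v$ has coin $1$ and all such children lie in $S$. On that event the first such child lies in $S$, so $0\le r\le\sum_{u\in C(v)\cap S}\pi_{uv}$. Since the neighbors of $v$ are odd, we have $x^{v,1}\preceq x(S\cup N[v])$ and $x^{v,q_v}\succeq x$. Thus $h(1)-h(q_v)\le U_v$ by (2.1), and

$$\Delta_v=pr\,[h(1)-h(q_v)]\le p\sum_{u\in C(v)\cap S}\pi_{uv}U_v.$$

*Case 4: $v$ is odd and $v\in S^\circ$.* Now $x_v=0$, and the children of $v$ are even and lie outside $S$. Thus $b_v(x)=pk_v$, and

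$$\Delta_v=pk_v[h(1)-G(S)]+pk_v[G(S)-h(0)]. \tag{3.2}$$

For the first term, condition on the coin of $v$ in the sampler for $\mu_{S\setminus\{v\}}$. Setting the parameters of the even children to $0$ can only lower the mean of $g$, so

$$G(S\setminus\{v\})\ge(1-q_v)G(S)+q_vh(1).$$

Equivalently, $q_v[h(1)-G(S)]\le-D_v$. Since $pk_v/q_v\ge1-p$ by (2.2), the first term of (3.2) is at most $-(1-p)D_v$.

For the second term, condition on the first child of $v$ with coin $1$ in the sampler for $\mu_S$. If there is none, the conditional mean of $g$ is $h(0)$. If it is $u$, the coins remain independent, with the parameter of $u$ changed to $1$ and those of the earlier children changed to $0$. This parameter vector is $\preceq x(S\cup N[u])$. Therefore

$$G(S)\le k_vh(0)+\sum_{u\in C(v)}\pi_{vu}\,[G(S)+U_u].$$

By (2.3), this says that $k_v[G(S)-h(0)]\le\sum_{u\in C(v)}\pi_{vu}U_u$. Altogether,

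$$\Delta_v\le-(1-p)D_v+p\sum_{u\in C(v)}\pi_{vu}U_u.$$

Now sum over $v$. The terms involving $D_v$ in Cases 2 and 4 form the first sum in (3.1), with $F=G$. Every other term appears in the second sum. Case 3 uses boundary edges whose endpoint in $S$ is the child, and Case 4 uses boundary edges whose endpoint in $S$ is the parent, so no edge is used twice. The unused terms of the second sum are nonnegative. $\square$

## 4. A WEIGHT THAT CONTRACTS

Vertex weights are a familiar way to obtain contraction on trees; compare the weighted Hamming metric in [7]. Ours are adapted to the rates in (3.1).

**Lemma 4.1** (Weights). *There are numbers $w_v\in[1/n,3]$ such that*

$$\sum_{u\in N(v)}w_u\le w_v\quad(v\text{ even}),\qquad\quad\sum_{v\in N(u)}\pi_{uv}w_v\le6w_u\quad(u\text{ odd}). \tag{4.1}$$

*Proof.* Let $n_v$ be the number of vertices in the subtree rooted at $v$. Set $m_v=1$ at the root, and for a child $u$ of $v$ set

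$$m_u=\begin{cases}m_v&u\text{ even},\\ m_v\max\{\pi_{uv},\,n_u/n_v\}&u\text{ odd}.\end{cases}$$

Induction on depth gives $n_v/n\le m_v\le1$. Put $w_v=3m_v$ at even vertices and $w_v=m_v$ at odd vertices.

Let $v$ be even. Its parent, if any, has weight $m_v$. By (2.3), its children have total weight at most

$$m_v\sum_{u\in C(v)}\Big(\pi_{uv}+\frac{n_u}{n_v}\Big)\le2m_v.$$

This proves the first inequality.

Let $u$ be odd. Its parent $v$, if any, contributes $3\pi_{uv}m_v\le3m_u$ to the second sum in (4.1). Each child has weight $3m_u$, so by (2.3) the children together contribute at most $3m_u$. $\square$

For $A\subseteq V$, write $W(A)=\sum_{v\in A}w_v$.

**Proposition 4.2** (Drift). *If $0<\lambda\le1/25$, then $\mathcal AW(S)\le-\frac14W(S)$ for every closed $S$.*

*Proof.* Let $S_e$ and $S_o$ be the even and odd parts of $S$. Since $S_e\subseteq S^\circ$, we have $W(S^\circ)\ge W(S_e)$. The first inequality in (4.1) gives

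$$W(S^\circ)\ge W(S)-\sum_{v\in S_e}W(N(v))\ge W(S)-W(S_e)=W(S_o).$$

Averaging the two bounds yields $W(S^\circ)\ge W(S)/2$.

For even $v$, adding $N[v]$ to $S$ raises $W$ by at most $2w_v$. By the second inequality in (4.1),

$$\begin{aligned}\mathcal AW(S)&\le-(1-p)W(S^\circ)+2p\sum_{u\in S_o}\sum_{v\in N(u)}\pi_{uv}w_v\\&\le-(1-p)W(S^\circ)+12p\,W(S_o)\\&\le-(1-13p)W(S^\circ).\end{aligned}$$

Finally, $\lambda\le1/25$ means $p\le1/26$, so $1-13p\ge1/2$. $\square$

## 5. MONOTONE COUPLING AND THE MIXING TIME

The last step is the usual sandwich between the two extreme states, as in [8] and [1].

*Proof of Theorem 1.1.* The total jump rate in (3.1) is at most $(1-p)n+p|E|\le n$. Hence $Q=I+\mathcal A/n$ is a transition matrix on closed sets. Put $\rho=1-1/(4n)$. Propositions 3.1 and 4.2 say that

$$\mu_S(Mf)\le\sum_{S'}Q(S,S')\,\mu_{S'}(f)\quad\text{for increasing }f,\qquad\quad QW\le\rho W. \tag{5.1}$$

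Take the increasing function

$$g(\sigma)=\sum_{v\text{ even}}\sigma_v+\sum_{v\text{ odd}}(1-\sigma_v)\in[0,n],$$

and let $G(S)=\mu_S(g)$. We have $G(\emptyset)=\mu(g)$, and $W(S)\ge1/n$ for nonempty $S$. Thus $G\le\mu(g)+n^2W$. Because $M$ preserves increasing functions, (5.1) can be iterated. For every integer $t\ge0$,

$$M^tg(\top)=\mu_V(M^tg)\le Q^tG(V)\le\mu(g)+n^2\rho^tW(V)\le\mu(g)+3n^3\rho^t.$$

Exchanging the names even and odd replaces $\top$ by $\bot$ and $g$ by $n-g$. The same bound therefore gives $M^tg(\bot)\ge\mu(g)-3n^3\rho^t$.

Run four copies of the chain with the same vertices and the same bits $\zeta$, started from $\top$, from $\bot$, from an arbitrary $\sigma$, and from a sample of $\mu$. The last two stay between the first two, which we call $X_t^\top$ and $X_t^\bot$. Since $X_t^\bot\preceq X_t^\top$, the number of vertices where they differ is $g(X_t^\top)-g(X_t^\bot)$. Consequently

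$$\|M^t(\sigma,\cdot)-\mu\|_{\rm TV}\le\mathbb P(X_t^\top\ne X_t^\bot)\le M^tg(\top)-M^tg(\bot)\le6n^3\rho^t. \tag{5.2}$$

As $\rho\le e^{-1/(4n)}$, this proves the discrete-time bound.

For real $t\ge0$ we have $e^{tL}=\mathbb E\,M^K$, where $K$ is Poisson with mean $nt$. Averaging (5.2) gives

$$\|e^{tL}(\sigma,\cdot)-\mu\|_{\rm TV}\le6n^3\,\mathbb E\rho^K=6n^3e^{-t/4},$$

which proves the continuous-time bound. $\square$

## 6. HOW THIS REMOVES THE ENTROPY ESTIMATES

The argument of [1] combines strong data processing, entropy contraction on stars, a hypercontractive estimate, entropy factorization over depth bands, a parallel schedule and censoring. Here Propositions 3.1 and 4.2 replace all six steps. Only the bipartite order and the final coupling are shared.

The star shows why entropy is costly. With $d$ leaves and fixed $\lambda$, the point mass with occupied center has relative entropy of order $d$, although a single update can vacate the center. The frozen-set process never measures how unlikely a state is. If the center is even, all the leaves are frozen with it in one jump. Once the center is released, they are released one at a time. Each leaf that is still frozen can refreeze the center, but by (2.3) the total rate is at most $p$, whatever the value of $d$.

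Two choices extend this picture to every tree. First, $\mu_S$ is obtained by freezing coins, and in general it differs from $\mu$ conditioned on the spins in $S$. The numbers $q_v$ and $\pi_{uv}$ therefore do not depend on $S$, and one linear weight serves at all times. Second, the maximum in Lemma 4.1 meets both demands on that weight. The term $\pi_{uv}$ pays for refreezing the parent. The term $n_u/n_v$ keeps every weight at least $1/n$, and this polynomial range of weights is what makes $O(n\log n)$ steps sufficient.

Small fugacity is used only in the last line of Proposition 4.2. The value $1/25$ has not been optimized, and the argument as given does not reach the range $\lambda<e^2$ in which the optimal relaxation time is known [3].
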